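# Learning at an Unlogged Control Frequency: Three Regimes for Action Persistence in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Transitions logged at action persistence 1 allow learning an optimal policy at every persistence $k$. We ask which persistences can be learned, and at what cost, when the data were logged at an arbitrary finite set $\mathcal K$ of persistences. For MDPs with $S$ states, we prove that there are exactly three regimes. If $k$ is a sum of elements of $\mathcal K$, then $\tilde\Theta(\epsilon^{-2})$ samples per state–action pair are needed. If $k$ lies outside the Arf closure of $\mathcal K$, no amount of data suffices. In every other case, the number of samples per pair is finite but grows polynomially with $S$. For this intermediate regime we present *Zigzag Q-Iteration* (ZQI), which uses $\tilde O(S^{2/3}\epsilon^{-4/3}+S^{1/2}\epsilon^{-2})$ samples per pair with no assumption on the dynamics. This rate is optimal for a large family of cases, including learning at persistence 7 from persistences 3 and 5.

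## 1 Introduction

In batch Reinforcement Learning (RL), the control frequency of the data is fixed before the learner knows which frequency suits the task. Metelli et al. (2020) model a change of frequency through *action persistence*: each action is held for $k$ steps of a base Markov Decision Process (MDP). Their algorithm, Persistent Fitted Q-Iteration (PFQI), learns at any persistence from one dataset, by factoring the $k$-persistent Bellman operator into one-step operators.

This requires data at persistence 1. Suppose instead that one device acts and records every 3 steps, and another every 5. Composing their operators gives the persistences $3,5,6,8,9,\dots$, and it is tempting to conclude that nothing else is available. Yet these data also determine the optimal policy at persistence 7, in every MDP, although they do not determine it at persistence 4. This leads to our question: "*which control frequencies can be learned from data logged at other frequencies, and from how many samples?*"

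We show that the answer depends on the arithmetic of the logged set $\mathcal K$ and the target $k$. Consider walks from $0$ to $k$ that stay in $[0,k]$ and whose step lengths belong to $\mathcal K$.

| Walks from $0$ to $k$ | Samples per state–action pair |
|---|---|
| Some walk only moves forward | $\tilde\Theta(\epsilon^{-2})$ |
| Walks exist, but all have a backward step | at least $S^{\Omega(1)}$, at most $\tilde O(S^{2/3}\epsilon^{-4/3}+S^{1/2}\epsilon^{-2})$ |
| No walk exists | $\infty$ |

The upper bound in the middle row is tight whenever $k$ is less than the sum of the two smallest logged persistences. For fixed $\epsilon$ it is sublinear in $S$, so the learner succeeds with too few samples to estimate the transition model.

We first characterize the identifiable persistences and find the exact factor by which a change of persistence can amplify model errors (Section 3). The algebra behind this characterization is classical, and our main contributions are statistical. We prove the lower bounds (Section 4), then introduce and analyze ZQI (Section 5), and draw the consequences for data collection (Section 6). Related works and open questions follow (Sections 7 and 8). Proofs are in Appendix A.

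## 2 Preliminaries

**Markov Decision Processes.** We consider finite MDPs $\mathcal M=(\mathcal S,\mathcal A,P,R,\gamma)$ with $S=|\mathcal S|$ states, at least two actions, rewards in $[0,1]$ with mean $r$, and $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$. For an action $a$, let $P_a$ be its transition matrix and let
$$T_af=r(\cdot,a)+\gamma P_af .$$
This is the Bellman persistent operator $T^\delta$ of Metelli et al. (2020), restricted to $a$. It maps $[0,H]^{\mathcal S}$ into itself.

**Action Persistence.** The $j$-persistent MDP $\mathcal M_j$ has transition matrices $P_a^j$, mean rewards $r_j(\cdot,a)=\sum_{i<j}\gamma^iP_a^ir(\cdot,a)$, and discount $\gamma^j$. Hence $T_a^jf=r_j(\cdot,a)+\gamma^jP_a^jf$. Its value functions are denoted by $V_j^\pi$, $V_j^*$ and $Q_j^*$. The last is the fixed point of the $\gamma^j$-contraction
$$(T_j^*Q)(\cdot,a)=T_a^jV,\qquad V=\max_{a'}Q(\cdot,a').$$

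**Batches.** Let $\mathcal K$ be a finite nonempty set of positive integers, let $\kappa=\min\mathcal K$, and let $\langle\mathcal K\rangle$ be the set of sums of its elements, with repetitions allowed and $0$ included. A *batch of size $n$* contains $n$ independent samples for each $(s,a,j)\in\mathcal S\times\mathcal A\times\mathcal K$. A sample reports the state reached by holding $a$ for $j$ steps from $s$, and the discounted reward collected. Intermediate states are not recorded.

**Sample Complexity.** We denote by $n_{\mathcal K,k}(S,\epsilon)$ the least $n$ for which some algorithm, in every MDP with $S$ states, returns with probability at least $3/4$ a stationary policy $\pi$ satisfying $\|V_k^*-V_k^\pi\|_\infty\le\epsilon$. Asymptotic notation treats $\mathcal K,k,\gamma,|\mathcal A|$ as fixed, with $S$ sufficiently large and $\epsilon$ sufficiently small. A tilde hides powers of $\log(S/\epsilon)$.

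## 3 Changing Persistence in MDPs

### 3.1 Zigzags

Let $\mathcal K=\{3,5\}$ and suppose that we want $T_a^7V$. We compute $T_a^5V$, then find any $f$ with $T_a^3f=T_a^5V$. A solution exists, namely $T_a^2V$, but the data may not single it out. This does not matter, because every solution satisfies
$$T_a^5f=T_a^2\,T_a^3f=T_a^7V .$$
The following definition generalizes this computation.

**Definition 3.1 (Zigzag).** Let $G_k(\mathcal K)$ be the graph on $\{0,\dots,k\}$ that joins two integers when their difference is in $\mathcal K$. A *zigzag to $k$* of length $\ell$ is a simple path $0=t_0,t_1,\dots,t_\ell=k$ in this graph. Its $i$-th step has lower end $u_i=\min\{t_{i-1},t_i\}$, length $j_i=|t_i-t_{i-1}|$, and sign $\sigma_i=\operatorname{sign}(t_i-t_{i-1})$. We denote by $\mathcal Z(\mathcal K)$ the set of $k\ge0$ that admit a zigzag.

An increasing zigzag exists exactly when $k\in\langle\mathcal K\rangle$. PFQI uses the zigzag $0,1,\dots,k$, and our example uses $0,5,2,7$.

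**Lemma 3.1 (Zigzag Lemma).** *For any zigzag to $k$ and any functions $f_{t_0},\dots,f_{t_\ell}$ on $\mathcal S$,*
$$f_0-T_a^kf_k=\sum_{i=1}^{\ell}\sigma_i\gamma^{u_i}P_a^{u_i}\left(f_{u_i}-T_a^{j_i}f_{u_i+j_i}\right).$$

The residuals in parentheses involve only logged persistences, and no inverse appears, even for backward steps.

### 3.2 Identifiable Persistences

Set $\mathcal K_0=\mathcal K$ and define, as in Euclid's algorithm,
$$\mu_i=\min\mathcal K_i,\qquad \mathcal K_{i+1}=\{\mu_i\}\cup\{j-\mu_i: j\in\mathcal K_i,\ j>\mu_i\}.$$

**Theorem 3.1.** *For $k\ge1$, the following are equivalent.*

1. *Any two finite MDPs with the same $\mathcal S,\mathcal A,\gamma$ and the same sample distributions at all $j\in\mathcal K$ have the same $Q_k^*$.*
2. *$k\in\mathcal Z(\mathcal K)$.*
3. *$k=\mu_0+\dots+\mu_i$ for some $i\ge0$.*

*If they fail, then $n_{\mathcal K,k}(S,\epsilon)=\infty$ for all $S\ge2k+3$ and $\epsilon<\gamma^kH/4$.*

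The partial sums in the third statement, together with $0$, are known to form the *Arf closure* of $\mathcal K$ (Rosales et al., 2004). This is the smallest set that contains $\mathcal K\cup\{0\}$ and contains $x+y-z$ for all its elements $x\ge y\ge z$.

Identification is stable, and the length of the zigzag is the exact constant. Let $\|\cdot\|$ denote the largest $\ell_1$-norm of a row.

**Theorem 3.2.** *Let $\ell$ be the length of a shortest zigzag to $k\ge1$. For all stochastic matrices $P,\bar P$ of the same size,*
$$\|P^k-\bar P^k\|\le\ell\,\max_{j\in\mathcal K}\|P^j-\bar P^j\| .$$
*No smaller constant is valid for all such pairs.*

## 4 Bounding the Sample Complexity from Below

Theorem 3.2 treats forward and backward steps alike. Statistically, they are different. A forward step averages a known function over next states, whereas a backward step requires comparing next-state distributions. Our first lower bound shows that this always has a cost.

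**Theorem 4.1.** *If $k\notin\langle\mathcal K\rangle$ and $\epsilon<\gamma^kH/4$, then*
$$n_{\mathcal K,k}(S,\epsilon)=\Omega(S^{c}),\qquad c=(1+k/\kappa)^{-2}.$$

The cost is greatest when every zigzag passes so close to $k$ that no logged transition fits in the remaining time. Learning is then at least as hard as testing whether two unknown distributions are equal.

**Theorem 4.2.** *Let $k\in\mathcal Z(\mathcal K)$, and suppose that every zigzag to $k$ visits the open interval $(k-\kappa,k)$. Then*
$$n_{\mathcal K,k}(S,\epsilon)=\Omega\left(S^{2/3}\epsilon^{-4/3}+S^{1/2}\epsilon^{-2}\right).$$
*The hypothesis holds for every $k\in\mathcal Z(\mathcal K)\setminus\langle\mathcal K\rangle$ with $k<\kappa+\kappa'$, where $\kappa'$ is the second smallest element of $\mathcal K$.*

## 5 Zigzag Q-Iteration

We now construct an algorithm that attains this rate for every $k\in\mathcal Z(\mathcal K)$. It performs value iteration in $\mathcal M_k$ and estimates each backup from a noisy linear system.

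Fix a zigzag, an action $a$, a state $s_0$, and $V\in[0,H]^{\mathcal S}$. Set $L=\ell+1$ and $d=LS$. Let $g\in[0,1]^d$ have blocks $g_t=\gamma^tT_a^{k-t}V/H$, one for each $t$ on the zigzag. It solves
$$\sigma_i\left(g_{u_i}-P_a^{j_i}g_{u_i+j_i}\right)=\sigma_i\gamma^{u_i}r_{j_i}(\cdot,a)/H\quad(1\le i\le\ell),\qquad g_k=\gamma^kV/H .$$
We write these $d$ equations as $Dg=y$.

Let $\Delta$ be the probability simplex of $\mathbb R^d$. Define $\alpha^*\in\Delta$ by weighting the $i$-th block of equations with $P_a^{u_i}(s_0,\cdot)/L$ and the last block with $P_a^k(s_0,\cdot)/L$. Under these weights the left-hand sides telescope to $g_0(s_0)/L$, whatever the vector $g$. Thus, if $w$ is $1/L$ times the basis vector of the coordinate $(0,s_0)$,
$$Dg=y\ \text{ with } g\in[0,1]^d,\qquad D^\top\alpha^*=w\ \text{ with }\alpha^*\in\Delta. \tag{1}$$
The desired backup is $(T_a^kV)(s_0)=HL\,w^\top g$. Neither $g$ nor $\alpha^*$ need be identifiable.

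We have $D=E-\Sigma B$, where $E$ is known, $\Sigma$ is a known diagonal matrix of signs, and $B$ is nonnegative with row sums at most one. Given an integer $m\ge1$, we build the following from disjoint parts of the batch:

- Three count matrices $N^0,N^1,N^2$, each using a Poisson($m$) number of samples per row. Their entries $N^c_{ix}\sim\mathrm{Poisson}(mB_{ix})$ are independent. We set $\hat D_c=E-\Sigma N^c/m$.
- A vector $\hat y$, each coordinate of which averages $m$ independent unbiased estimates in $[-1,1]$.

Let $\tau=\max\{1,m/d\}$, and let $M$ be the power of two with $m/\tau\le M^2<4m/\tau$. Denote by $\Delta_p\subset\Delta$ the set of averages of $p$ basis vectors, with repetitions allowed. For $\alpha\in\Delta$, define
$$W_\alpha=\operatorname{diag}_x\Big(\sqrt\tau+\sum_i\alpha_i\sqrt{N^0_{ix}}\Big),\qquad \Gamma_\alpha=W_\alpha^2+\tau m\,\hat D_0^\top\hat D_0 .$$

> **Algorithm 1: Zigzag Q-Iteration**
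>
> Start from $Q=0$. In each of $J$ iterations, set $V=\max_aQ(\cdot,a)$ and do the following for every $(s_0,a)$.
>
> **Phase 1.** Find $\hat g\in\arg\min_{g'\in[0,1]^d}\|\hat D_0g'-\hat y\|_\infty$.
>
> **Phase 2.** Find $\hat\alpha\in\arg\min_{\alpha\in\Delta_M}\hat\Phi(\alpha)$, where
> $$\hat\Phi(\alpha)=m^2(\hat D_1^\top\alpha-w)^\top\Gamma_\alpha^{-1}(\hat D_2^\top\alpha-w).$$
>
> **Phase 3.** Compute $\hat v=w^\top\hat g+\hat\alpha^\top(\hat y-\hat D_1\hat g)$.
>
> Set $Q(s_0,a)$ to the median of $O(\log(JS|\mathcal A|))$ independent copies of $HL\hat v$, clipped to $[0,H]$. Different iterations and copies use fresh samples, and all $s_0$ share the same samples.
>
> **Output** a greedy policy for the final $Q$.

Phase 1 finds a rough solution, and Phase 3 corrects it using the weights found in Phase 2. The difficulty is that the weights can overfit, since a combination of many rows can imitate the sampling noise of another row. The matrix $\Gamma_\alpha$ addresses this in two ways. Its first term discounts the states where the rows selected by $\alpha$ are noisy. Its second term ensures that a good $\alpha$ exists among the sparse vectors $\Delta_M$.

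### 5.1 Theoretical Analysis

**Estimation Error.** The main technical result uses only (1) and the sampling scheme.

**Theorem 5.1.** *There is an absolute constant $C$ such that, with probability at least $9/10$,*
$$|\hat v-w^\top g|\le C\log^C(2d)\left(\frac{d^{1/2}}{m^{3/4}}+\frac{d^{1/4}}{m^{1/2}}\right).$$

The matrix $D$ may be singular or arbitrarily ill-conditioned, and $\alpha^*$ may be concentrated on a few rows.

**Error Propagation.** Combining this estimate with the contraction of $T_k^*$ gives the sample complexity.

**Theorem 5.2.** *For every $k\in\mathcal Z(\mathcal K)$ with $k\ge1$, ZQI achieves*
$$n_{\mathcal K,k}(S,\epsilon)=\tilde O\left(S^{2/3}\epsilon^{-4/3}+S^{1/2}\epsilon^{-2}\right),$$
*with a hidden factor polynomial in $\ell$, $H$ and $\log|\mathcal A|$. If moreover $k\in\langle\mathcal K\rangle$, then $n_{\mathcal K,k}(S,\epsilon)=\tilde\Theta(\epsilon^{-2})$.*

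**Computational Complexity.** Phase 2 searches over up to $d^M$ candidates, so ZQI is not a polynomial-time algorithm. Phase 1 is a linear program. Used alone, with $\hat v=w^\top\hat g$, it gives a polynomial-time algorithm for which a batch of size $\tilde O(S\epsilon^{-2})$ suffices (Remark A.1).

## 6 Selecting the Data to Log

Theorems 3.1, 4.1 and 5.2 establish the three regimes stated in the introduction. In the following examples, every target not listed belongs to $\langle\mathcal K\rangle$. Bold targets satisfy $k<\kappa+\kappa'$, so their complexity is $\tilde\Theta(S^{2/3}\epsilon^{-4/3}+S^{1/2}\epsilon^{-2})$.

| $\mathcal K$ | Impossible | Intermediate |
|---|---|---|
| $\{2,4,8\}$ | all odd $k$ | none |
| $\{3,5\}$ | 1, 2, 4 | **7** |
| $\{5,6\}$ | 1, 2, 3, 4 | **7**, **8**, **9**, 13, 14, 19 |
| $\{5,8\}$ | 1, 2, 3, 4, 6, 7, 9 | **11**, **12**, 14, 17, 19, 22, 27 |

Consider two coprime persistences $3\le p<q$. Composition misses targets as large as $pq-p-q$, whereas every $k\ge p+q-2$ is learnable. Indeed, labeling $0,\dots,k$ by their components in $G_k(\mathcal K)$ produces a word of length at least $p+q-1$ with periods $p$ and $q$, and such a word is constant (Fine and Wilf, 1965). Moreover, at least one of $p+q-2$ and $p+q-1$ is not a multiple of $p$, and hence lies outside $\langle\mathcal K\rangle$. Every such pair therefore has a target at which ZQI is optimal up to logarithms.

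The polynomial cost of the intermediate regime disappears when the learner can choose its samples.

**Proposition 6.1.** *Let $k\in\mathcal Z(\mathcal K)$, $k\ge1$. A learner that chooses the triples $(s,a,j)$ adaptively can find an $\epsilon$-optimal policy for $\mathcal M_k$, with probability at least $3/4$, from $\tilde O(S\epsilon^{-4})$ samples in total.*

For $\mathcal K=\{3,5\}$, $k=7$ and fixed small $\epsilon$, the batch learner needs $\tilde\Theta(S^{5/3})$ samples in total, while $\tilde O(S)$ suffice for the adaptive learner.

## 7 Related Works

**Action Persistence.** Metelli et al. (2020) treat $\mathcal K=\{1\}$. Sabbioni et al. (2023) update the values of many persistences from one persisted action, using the intermediate states. Burns et al. (2022) study empirically how to train on a mixture of frequencies, and evaluate at the frequencies present in the data. The regime $k\in\langle\mathcal K\rangle$ follows from the classical analysis of learning with a generative model (Kearns and Singh, 1999). We are not aware of earlier sample complexity bounds for $k\notin\langle\mathcal K\rangle$.

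**Aliasing and Zigzags.** It has long been known that a subsampled Markov chain need not determine the underlying dynamics (Singer and Spilerman, 1976). Coprime sampling rates are used against aliasing in signal processing (Vaidyanathan and Pal, 2011). Isbell's zigzag theorem (1966) describes where two semigroup homomorphisms must agree if they agree on a subsemigroup. The first equivalence in Theorem 3.1 is its counterpart for MDPs, and the name "zigzag" comes from there. The corresponding relation between strict closure and Arf closure for rings is due to Zariski and Lipman (Lipman, 1971). The Euclidean reduction also appears in the study of words with several periods (Castelli et al., 1999).

**Functionals of Unidentified Solutions.** Problem (1) resembles proximal causal inference, where an effect is identified through an equation whose solution need not be unique (Miao et al., 2018). Phase 3 is the usual debiased estimator of that literature. Bennett et al. (2022) prove asymptotic normality for such estimators under a source condition on the functional and complexity conditions on the function classes. Theorem 5.1 assumes only (1), and is informative when each row has far fewer samples than there are unknowns. Phase 2 draws on the continuously updated weights of Hansen et al. (1996) and on the self-normalized closeness test of Chan et al. (2014). Our result shows that the rate for comparing two distributions also suffices for a whole system of them, with unknown mixture weights.

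## 8 Open Questions

**The Exponent for Each Target.** When the hypothesis of Theorem 4.2 fails, we only locate the exponent of $S$ in the intermediate regime between $(1+k/\kappa)^{-2}$ and $2/3$. Its exact value remains open, as does the optimal dependence on $H$ and $\ell$.

**Efficient Algorithms.** We do not know whether the rate of Theorem 5.1 can be attained in polynomial time.

**Function Approximation.** Lemma 3.1 holds on general state spaces, where a backward step becomes an instrumental variable regression. It would be useful to find the counterpart of the three regimes for general function classes.

## 9 Discussion and Conclusions

We determined which control frequencies can be learned from data logged at others. They form the Arf closure of the logged persistences, which can be much larger than the set obtained by composing transitions. Each additional frequency requires polynomially many samples per state–action pair in the worst case. Up to logarithms, this cost never exceeds that of testing the closeness of two distributions, and it equals that cost for a large family of targets.

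## A Proofs and Derivations

All our lower bounds use *layered MDPs*. Take a Markov chain on layers $0,\dots,k$ and an absorbing sink. Each step leads to the next layer, and layer $k$ leads to the sink. Layer $0$ contains a state $s_0$, and each state of layer $k$ carries a bit.

Action *go* follows the chain and pays nothing. Every other action is a copy of *stop*, which stays in place and pays $\gamma^k/2$ at $s_0$, the bit in layer $k$, and zero elsewhere. We add absorbing states as needed to reach $S$ states. Within each family below only the chain varies, so samples of *stop* are uninformative.

**Lemma A.1.** *Suppose that the chain started at $s_0$ reaches bit $1$ with probability $1/2+\eta$. If $\epsilon<\gamma^kH|\eta|/2$, then the sign of $\eta$ can be read off any $\epsilon$-optimal policy of $\mathcal M_k$.*

*Proof.* We have $V_k^*(s_0)=\gamma^kH(1/2+\max\{\eta,0\})$. If $\pi$ plays *go* at $s_0$ with probability $x$, its Bellman equation gives
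$$V_k^\pi(s_0)\le\gamma^kH\left(\tfrac12+\lambda\eta\right),\qquad\lambda=\frac{x}{x+(1-x)(1-\gamma^k)}.$$
Thus $\epsilon$-optimality forces $\lambda>1/2$ when $\eta>0$, and $\lambda<1/2$ when $\eta<0$. ∎

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** Since $T_a^uf-T_a^uf'=\gamma^uP_a^u(f-f')$, the $i$-th summand equals $T_a^{t_{i-1}}f_{t_{i-1}}-T_a^{t_i}f_{t_i}$. The sum telescopes. ∎

**Proof of Theorem 3.1.**

*(2) implies (1).* Fix $V$ and $a$. The equations $f_k=V$ and $f_{u_i}=T_a^{j_i}f_{u_i+j_i}$, for $1\le i\le\ell$, are the same in both MDPs. They have a solution, given by $f_t=T_a^{k-t}V$ in the first MDP. By Lemma 3.1, its component $f_0$ equals $T_a^kV$ in both. The operators $T_k^*$ therefore coincide, and so do their fixed points.

*(1) implies (2), and the last claim.* Suppose that $k\notin\mathcal Z(\mathcal K)$. Let $z_t$ be the indicator of the component of $0$ in $G_k(\mathcal K)$, so that $z_0=1$ and $z_k=0$. For $\theta\in\{0,1\}$, take the layered MDP with states $(t,b)$, $b\in\{0,1\}$, start $s_0=(0,0)$, and transitions
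$$(t,b)\longrightarrow\big(t+1,\ b\oplus\theta(z_t\oplus z_{t+1})\big). \tag{2}$$
For $j\in\mathcal K$ and $t+j\le k$ we have $z_t=z_{t+j}$, so $j$ steps lead from $(t,b)$ to $(t+j,b)$. If $t+j>k$, they lead to the sink. Hence the batch does not depend on $\theta$.

However, $k$ steps lead from $s_0$ to $(k,\theta)$, so $Q_k^*(s_0,\text{go})=\theta\gamma^kH$. This contradicts statement (1). By Lemma A.1 with $|\eta|=1/2$, no policy is $\epsilon$-optimal in both MDPs, so every algorithm fails in one of them with probability at least $1/2$.

*(2) is equivalent to (3).* Both fail for $0<k<\kappa$. By induction on $k$, it suffices to prove for $k\ge\kappa$ that $0$ and $k$ are connected in $G=G_k(\mathcal K)$ exactly when $0$ and $k-\kappa$ are connected in $G'=G_{k-\kappa}(\mathcal K_1)$.

On the non-isolated vertices of $G$, let $\psi(t)=t$ if $t\le k-\kappa$, and $\psi(t)=t-\kappa$ otherwise. For an edge $\{t,t+j\}$ of $G$, each of $\psi(t)=t$ and $\psi(t+j)$ is equal or adjacent to $t+j-\kappa$ in $G'$. So a path from $0$ to $k$ in $G$ yields a walk from $0$ to $k-\kappa$ in $G'$.

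Conversely, an edge of $G'$ of length $\kappa$ is an edge of $G$. Any other edge has the form $\{t,t+j-\kappa\}$ with $j\in\mathcal K$, and can be replaced by the walk $t,\ t+j,\ t+j-\kappa$ in $G$. Finally, $k-\kappa$ is adjacent to $k$ in $G$. ∎

**Proof of Theorem 3.2.** Telescoping $P^t\bar P^{k-t}$ along the zigzag gives
$$P^k-\bar P^k=\sum_{i=1}^\ell\sigma_iP^{u_i}\left(P^{j_i}-\bar P^{j_i}\right)\bar P^{k-u_i-j_i}.$$
The norm is submultiplicative and equals one on stochastic matrices, which proves the inequality.

For sharpness, let $\phi(t)$ be the minimum of $\ell$ and the distance from $0$ to $t$ in $G_k(\mathcal K)$. Take two layered chains on the states $(t,b)$ that flip the bit between layers $t$ and $t+1$ with probabilities $\eta\big(\ell\pm(\phi(t+1)-\phi(t))\big)$. For any $j\le k-t$, their $j$-step distributions from $(t,b)$ are at $\ell_1$-distance
$$4\eta|\phi(t+j)-\phi(t)|+O(\eta^2).$$
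This is at most $4\eta+O(\eta^2)$ when $j\in\mathcal K$, and equals $4\eta\ell+O(\eta^2)$ when $t=0$ and $j=k$. Rows with $t+j>k$ agree. Let $\eta\to0$. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Take a complete $q$-ary tree of depth $k$, with $q=\lfloor(S/4)^{1/k}\rfloor\ge2$. The states are the pairs $(v,b)$ of a node and a bit. With the sink, there are at most $4q^k\le S$ of them.

Let $z(v)$ be an independent fair bit if the depth of $v$ is in $\langle\mathcal K\rangle$, and zero otherwise. From $(v,b)$, the chain picks a uniform child $v'$ and moves to $(v',b\oplus z(v)\oplus z(v'))$. Let $s_0=(\text{root},0)$. Since $k\notin\langle\mathcal K\rangle$, the final bit is $z(\text{root})$. By Lemma A.1, a successful learner recovers this bit with probability at least $3/4$.

A sample at persistence $j$ that does not end in the sink amounts to an arrow from a node $v$ to a uniform descendant $v'$ that is $j$ levels below, labeled by $z(v)\oplus z(v')$. The unlabeled arrows are independent of $z$, and at most $A=2n|\mathcal K|$ of them leave each node.

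Let $F$ be the set of nodes reachable from the root along arrows. All of them have depth in $\langle\mathcal K\rangle$, and $|F|\le2A^h$ with $h=\lfloor k/\kappa\rfloor$. We can find $F$ by revealing only the arrows whose tails are in $F$, and the other arrows then keep their original distribution. For each $v'\in F$ and $j\in\mathcal K$, at most one node can send an arrow of length $j$ to $v'$. If that node is outside $F$, it does so with probability at most $2nq^{-\kappa}$. Hence some arrow enters $F$ from outside with probability at most $2A^{h+1}q^{-\kappa}$.

If no arrow enters $F$, flipping $z$ on $F$ preserves its distribution and every label, but changes $z(\text{root})$. In that case every guess is correct with conditional probability $1/2$. Therefore
$$\tfrac34\le\tfrac12+A^{h+1}q^{-\kappa}.$$
This gives $n=\Omega(S^{\kappa/(k(h+1))})$, and the exponent is at least $(1+k/\kappa)^{-2}$. ∎

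**Proof of Theorem 4.2.** We use Theorem 1 of Chan et al. (2014): given samples from two unknown distributions $p_0,p_1$ on $q$ symbols, distinguishing $p_0=p_1$ from $\|p_0-p_1\|_1\ge\delta$ with probability $2/3$ requires $\Omega(\max\{q^{2/3}\delta^{-4/3},q^{1/2}\delta^{-2}\})$ samples.

*Construction.* The hypothesis implies $2\le\kappa\le k$. Let $z_t$ be the indicator of the component of $0$ in $G_{k-\kappa}(\mathcal K)$. Then $z_{k-j}=0$ for every $j\in\mathcal K$ with $j\le k$, since otherwise some zigzag would avoid $(k-\kappa,k)$.

Set $q=\lfloor S/(2k)\rfloor$ and $\eta=3\epsilon/(\gamma^kH)$. Suppose that $\|p_0-p_1\|_1\ge8\eta$, and let $U=\{p_1>p_0\}$. The function
$$\varphi=\frac12+\frac{2\eta}{p_1(U)-p_0(U)}\left(\mathbf 1_U-\frac{p_0(U)+p_1(U)}2\right)$$
takes values in $[0,1]$. Its mean under $p_\beta$ is $1/2+(2\beta-1)\eta$.

For $\theta\in\{0,1\}$, build a layered MDP as follows. Layers $0,\dots,k-\kappa$ follow (2), which conserves $\beta=b\oplus\theta z_t$. On leaving layer $k-\kappa$, the chain discards its bit and draws a symbol $x\sim p_\beta$. It keeps this symbol through layer $k-1$, and then enters layer $k$ with bit $1$ with probability $\varphi(x)$. For large $S$, this uses at most $S$ states.

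At $s_0=(0,0)$ we have $\beta=\theta$. By Lemma A.1, a successful learner recovers $\theta$ with probability at least $3/4$.

*Simulating the batch.* A sample of *go* from layer $t$ at persistence $j\in\mathcal K$ falls into one of four cases.

- If $t+j>k$, it ends in the sink. This covers every $t>k-\kappa$.
- If $t+j\le k-\kappa$, it goes from $(t,b)$ to $(t+j,b)$.
- If $t+j=k$, then $z_t=0$, and the final bit has the known mean $1/2+(2b-1)\eta$.
- Otherwise, it reports a symbol drawn from $p_{b\oplus\theta z_t}$.

Thus, given $\theta$, the batch can be generated from $O(nk|\mathcal K|)$ samples of $p_0$ and $p_1$, without knowing $\varphi$.

*Reduction.* Given arbitrary $p_0,p_1$, draw $\theta$ uniformly, generate a batch by these four rules, and check whether the learner recovers $\theta$. If $\|p_0-p_1\|_1\ge8\eta$, it does so with probability at least $3/4$. If $p_0=p_1$, the generated batch is independent of $\theta$, and the probability is at most $1/2$. A constant number of repetitions gives a closeness test, and the lower bound follows.

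*The last claim.* If $k\notin\langle\mathcal K\rangle$, every zigzag has an interior local maximum $t<k$. Its two neighbors on the path are distinct and nonnegative, so $t\ge\kappa'$. If $k<\kappa+\kappa'$, this gives $t>k-\kappa$. ∎

### A.3 Proofs of Section 5

Let $\omega,\omega'$ be independent vectors of independent uniform signs. We use two standard facts.

- **Symmetrization** (Ledoux and Talagrand, 1991). For independent centered random vectors $Y_x$ and any seminorm, $\mathbb E\|\sum_xY_x\|\le2\,\mathbb E\|\sum_x\omega_xY_x\|$.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For any matrix $A$ and $t>0$, we have $|\omega^\top A\omega'|\le C(\sqrt t\,\|A\|_F+t\|A\|_{\rm op})$ with probability at least $1-2e^{-t}$.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Proof of Theorem 5.1.**

*Step 1: size of the noise.* Let $Z_c=m(\hat D_c-D)=-\Sigma(N^c-mB)$. Let $\Xi\ge1$ be the smallest number such that, for all $c,i,x$,
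$$\Big|\sqrt{N^c_{ix}}-\sqrt{mB_{ix}}\Big|\le\Xi,\qquad\sum_{x'}N^c_{ix'}\le\Xi m,$$
$$\max\big\{\|Z_0g\|_\infty,\ \|Z_1\hat g\|_\infty,\ m\|\hat y-y\|_\infty\big\}\le\Xi\sqrt m .$$
Each of these $O(d^2)$ scalar conditions fails at level $t$ with probability at most $Ce^{-t/C}$. For the first type, the Chernoff bound gives $\Pr(|\sqrt N-\sqrt\lambda|>t)\le2e^{-t^2}$ when $N\sim\mathrm{Poisson}(\lambda)$. The others follow from Bernstein's inequality, using that $g,\hat g\in[0,1]^d$ and that $\hat g$ is independent of $N^1$. Consequently,
$$\mathbb E\,\Xi^p\le C_p\log^p(2d)\quad\text{for every }p\ge1. \tag{3}$$
We write $X\lesssim Y$ for $X\le C(\Xi\log 2d)^CY$.

Factoring a difference of squares gives
$$|(Z_c)_{ix}|\le\Xi\Big(\sqrt{N^c_{ix}}+\sqrt{mB_{ix}}\Big)\lesssim1+\sqrt{N^0_{ix}} .$$
The first inequality shows that each row of $Z_c$ has Euclidean norm $\lesssim\sqrt m$. Define $\xi^c_\alpha=W_\alpha^{-1}Z_c^\top\alpha$. By the definition of $W_\alpha$, for every $\alpha\in\Delta$,
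$$\|\xi_\alpha^c\|_\infty\lesssim1,\qquad\|\xi_\alpha^c\|_2\lesssim\sqrt{m/\tau}\le M. \tag{4}$$

With $\sqrt{N^0}$ taken entrywise, define the Hilbert norm
$$\|\beta\|_*^2=\frac1\tau\Big(m\|\beta\|_2^2+\big\|(\sqrt{N^0})^\top\beta\big\|_2^2+\sum_{c=0}^2\|Z_c^\top\beta\|_2^2\Big).$$
Every basis vector has $\|\cdot\|_*$-norm $\lesssim M$. We apply Maurey's argument (Pisier, 1981): the average of $p$ independent basis vectors drawn from $\alpha$ has mean squared distance $\lesssim M^2/p$ from $\alpha$. Hence
$$\text{for all }\alpha\in\Delta\text{ and }p\ge1,\text{ some }\alpha'\in\Delta_p\text{ has }\|\alpha'-\alpha\|_*\lesssim M/\sqrt p. \tag{5}$$

*Step 2: reduction to the quality of the weights.* Define
$$\Phi(\alpha)=m^2(D^\top\alpha-w)^\top\Gamma_\alpha^{-1}(D^\top\alpha-w),$$
and let $h=g-\hat g$. Since $Dg=y$,
$$\hat v-w^\top g=(D^\top\hat\alpha-w)^\top h+\hat\alpha^\top\big(\hat y-y-Z_1\hat g/m\big).$$
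The last term is $\lesssim m^{-1/2}$ in absolute value. Since $g$ is feasible in Phase 1,
$$\|\hat D_0h\|_\infty\le2\|\hat D_0g-\hat y\|_\infty\lesssim m^{-1/2}.$$
By Jensen's inequality, $\operatorname{tr}W_\alpha^2\le2\tau d+2\Xi m\lesssim\tau d$. As $\|h\|_\infty\le1$, it follows that for every $\alpha\in\Delta$,
$$h^\top\Gamma_\alpha h\le\operatorname{tr}W_\alpha^2+\tau md\,\|\hat D_0h\|_\infty^2\lesssim\tau d .$$
The Cauchy–Schwarz inequality now yields
$$|\hat v-w^\top g|\lesssim\frac{\sqrt{\tau d\,\Phi(\hat\alpha)}}{m}+\frac1{\sqrt m}. \tag{6}$$
It remains to prove that $\Phi(\hat\alpha)\lesssim M$.

*Step 3: a good sparse candidate exists.* By (5), there is $\bar\alpha\in\Delta_M$ such that $\beta=\bar\alpha-\alpha^*$ has $\|\beta\|_*^2\lesssim M$. By (1),
$$m(D^\top\bar\alpha-w)=m\hat D_0^\top\beta-Z_0^\top\beta .$$
The definition of $\Gamma_{\bar\alpha}$ implies $\hat D_0\Gamma_{\bar\alpha}^{-1}\hat D_0^\top\preceq I/(\tau m)$ and $\Gamma_{\bar\alpha}^{-1}\preceq I/\tau$. Therefore
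$$\Phi(\bar\alpha)\le\frac2\tau\Big(m\|\beta\|_2^2+\|Z_0^\top\beta\|_2^2\Big)\le2\|\beta\|_*^2\lesssim M. \tag{7}$$

*Step 4: decomposition of $\hat\Phi-\Phi$.* Set
$$R_\alpha=W_\alpha\Gamma_\alpha^{-1}W_\alpha,\qquad\rho_\alpha=mW_\alpha^{-1}(D^\top\alpha-w).$$
Then $0\preceq R_\alpha\preceq I$, and
$$\Phi(\alpha)=\rho_\alpha^\top R_\alpha\rho_\alpha,\qquad\hat\Phi(\alpha)=(\rho_\alpha+\xi^1_\alpha)^\top R_\alpha(\rho_\alpha+\xi^2_\alpha).$$
Let $\chi_\alpha=R_\alpha\rho_\alpha/\sqrt{\Phi(\alpha)}$, with $\chi_\alpha=0$ if $\Phi(\alpha)=0$. Since $R_\alpha^2\preceq R_\alpha$, we have $\|\chi_\alpha\|_2\le1$. On $\Delta_M$,
$$|\hat\Phi-\Phi|\le(X_1+X_2)\sqrt\Phi+Y, \tag{8}$$
where
$$X_c=\max_{\alpha\in\Delta_M}|\chi_\alpha^\top\xi_\alpha^c|,\qquad Y=\max_{\alpha\in\Delta_M}|(\xi^1_\alpha)^\top R_\alpha\xi^2_\alpha| .$$

Given $N^0$, the quantities $W_\alpha,R_\alpha,\chi_\alpha$ are fixed. The columns of $Z_1$ and $Z_2$ are independent and centered, and $\xi_\alpha^c(x)$ is a linear function of column $x$ of $Z_c$. Symmetrizing once for $X_c$ and twice for $Y$ gives
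$$\mathbb EX_c\le2\,\mathbb E\max_{\alpha\in\Delta_M}\Big|\sum_x\omega_x\chi_\alpha(x)\xi_\alpha^c(x)\Big|,\qquad\mathbb EY\le4\,\mathbb E\max_{\alpha\in\Delta_M}|\omega^\top A_\alpha\omega'|,$$
where $A_\alpha=\operatorname{diag}(\xi_\alpha^1)\,R_\alpha\operatorname{diag}(\xi_\alpha^2)$.

Now condition on all the data. The first maximum is over at most $d^M$ sums of signs, whose coefficient vectors have Euclidean norm $\lesssim1$ by (4). By Hoeffding's inequality, its expectation over $\omega$ is $\lesssim\sqrt M$.

*Step 5: chaining for the quadratic term.* We keep the data fixed. By (4), $\|A_\alpha\|_{\rm op}\lesssim1$ and $\|A_\alpha\|_F\lesssim M$. We claim that
$$\|A_{\alpha'}-A_\alpha\|_F\lesssim\|\alpha'-\alpha\|_*\qquad(\alpha,\alpha'\in\Delta). \tag{9}$$
Differentiate along the segment with direction $\beta=\alpha'-\alpha$, omitting subscripts. The diagonal matrix $\Lambda=W^{-1}\dot W$ satisfies $\|\Lambda\|_F\le\|\beta\|_*$, because $W\succeq\sqrt\tau I$. Since $\dot\Gamma=2W\Lambda W$,
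$$\dot\xi^c=W^{-1}Z_c^\top\beta-\Lambda\xi^c,\qquad\dot R=\Lambda R+R\Lambda-2R\Lambda R .$$
Thus $\|\dot\xi^c\|_2\lesssim\|\beta\|_*$ and $\|\dot R\|_F\le4\|\beta\|_*$. The product rule and (4) give $\|\dot A\|_F\lesssim\|\beta\|_*$, and integrating proves (9).

For each $\alpha\in\Delta_M$ and $p=1,2,4,\dots,M$, choose $\alpha^{(p)}\in\Delta_p$ as in (5), with $\alpha^{(M)}=\alpha$. Then
$$A_\alpha=A_{\alpha^{(1)}}+\sum_{p=2,4,\dots,M}\big(A_{\alpha^{(p)}}-A_{\alpha^{(p/2)}}\big).$$
As $\alpha$ varies, the term of level $p$ takes at most $d^{2p}$ values. Each value has operator norm $\lesssim1$ and Frobenius norm $\lesssim M/\sqrt p$. By the Hanson–Wright inequality and a union bound, the expected maximum of $|\omega^\top A\omega'|$ over these values is
$$\lesssim\sqrt p\cdot\frac M{\sqrt p}+p\le2M .$$
Since $M<2\sqrt d$, there are $O(\log2d)$ levels. Summing over them gives
$$\mathbb E_{\omega,\omega'}\max_{\alpha\in\Delta_M}|\omega^\top A_\alpha\omega'|\lesssim M .$$

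*Step 6: conclusion.* Take expectations over the data using (3), and apply Markov's inequality. With probability at least $9/10$, each of $\Xi$, $X_1/\sqrt M$, $X_2/\sqrt M$ and $Y/M$ is at most $C\log^C(2d)$.

On this event, (8) gives $|\hat\Phi-\Phi|\le\Phi/2+\zeta$ on $\Delta_M$, where $\zeta=(X_1+X_2)^2/2+Y\lesssim M$. Since $\hat\Phi(\hat\alpha)\le\hat\Phi(\bar\alpha)$, inequality (7) yields
$$\Phi(\hat\alpha)\le3\Phi(\bar\alpha)+4\zeta\lesssim M .$$
Substitute this into (6). The quantity $\sqrt{\tau dM}/m$ is $O(d^{1/2}m^{-3/4})$ when $m\le d$, and $O(d^{1/4}m^{-1/2})$ when $m\ge d$. ∎

**Proof of Theorem 5.2.** Let $J=\lceil H\log(4H^2/\epsilon)\rceil$ and $\delta=\epsilon/(4H^3L)$. By Theorem 5.1, with
$$m=\tilde O\big(d^{2/3}\delta^{-4/3}+d^{1/2}\delta^{-2}\big),$$
each copy of $\hat v$ is $\delta$-accurate with probability at least $9/10$, conditionally on earlier iterations. By the median step and a union bound, with probability at least $7/8$ every backup has error at most $HL\delta=\epsilon/(4H^2)$.

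A Poisson($m$) variable exceeds $2m+t$ with probability at most $e^{-t}$. We reserve $2m+t$ samples for each such draw, with $t$ logarithmic in the total number of draws. Then, with probability at least $7/8$, no reserve is exhausted. The batch size is $\tilde O(J\ell m)$, as claimed.

On both events, the contraction of $T_k^*$ gives
$$\|Q-Q_k^*\|_\infty\le\gamma^{kJ}H+H\cdot\frac{\epsilon}{4H^2}\le\frac\epsilon{2H}.$$
A greedy policy loses at most $2\|Q-Q_k^*\|_\infty/(1-\gamma^k)\le\epsilon$ (Singh and Yee, 1994).

If $k\in\langle\mathcal K\rangle$, write $T_a^k=T_a^{j_1}\cdots T_a^{j_\ell}$ with $j_i\in\mathcal K$, and replace each factor by its empirical version on $m$ fresh samples per state. By Hoeffding's inequality and a union bound, all backups have error $\tilde O(\ell H/\sqrt m)$. The same propagation argument gives $n=\tilde O(\epsilon^{-2})$.

For the matching lower bound, take a layered chain that leaves $s_0$ with a bit of mean $1/2\pm\eta$ and then keeps it, with $\eta=3\epsilon/(\gamma^kH)$. The batch contains at most $n|\mathcal K|$ tosses of this coin. By Lemma A.1 the learner must determine the sign of its bias, which requires $\Omega(\eta^{-2})$ tosses. ∎

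**Remark A.1 (Phase 1 alone).** By (1) and Steps 1 and 2,
$$|w^\top(g-\hat g)|=|\alpha^{*\top}Dh|\le\|\hat D_0h\|_\infty+\|Z_0h\|_\infty/m\lesssim\sqrt{d/m},$$
since the rows of $Z_0$ have norm $\lesssim\sqrt m$ and $\|h\|_2\le\sqrt d$. The proof of Theorem 5.2 then gives a batch size of $\tilde O(S\epsilon^{-2})$.

### A.4 Proofs of Section 6

**Proof of Proposition 6.1.** As in the proof of Theorem 5.2, it suffices to estimate $w^\top g$ within $O(\delta)$ for all $s_0$, for a fixed $a$ and $V$. We run multiplicative weights (Freund and Schapire, 1999) on the $2d$ signed equations of $Dg=y$. With bounded gains, its average regret is $O(\delta)$ after $O(\delta^{-2}\log 2d)$ rounds.

In each round, the current distribution over signed equations defines a vector $\lambda$ with $\|\lambda\|_1\le1$. Using $\tilde O(d\delta^{-2})$ samples from rows drawn according to this distribution, we estimate $D^\top\lambda$ within $\delta$ in $\ell_1$-norm. Let $g'\in[0,1]^d$ minimize the inner product with this estimate. Since $g$ is feasible,
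$$\lambda^\top(Dg'-y)=\lambda^\top D(g'-g)\le\delta .$$
We then estimate $Dg'-y$ within $\delta$ in every coordinate, using $\tilde O(\delta^{-2})$ fresh samples per row, and use the signed estimates as gains. The logarithmic factors allow a union bound over all the estimates.

By the regret bound, the average $\bar g$ of the vectors $g'$ satisfies $\|D\bar g-y\|_\infty=O(\delta)$. Hence, for every $s_0$,
$$|w^\top(\bar g-g)|=|\alpha^{*\top}(D\bar g-y)|=O(\delta).$$
The procedure uses $\tilde O(d\delta^{-4})$ samples per action and per iteration of value iteration, which is $\tilde O(S\epsilon^{-4})$ in total. ∎
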